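\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\begin{document}
\title{The Worst-Case Ratio of LPT Scheduling on up to 25 Uniform Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LPT Scheduling on up to 25 Uniform Processors}
\institute{}
\maketitle

\begin{abstract}
Gonzalez, Ibarra, and Sahni (1977) showed that the longest processing time (LPT) algorithm can have approximation ratio $\rho_m$ on $m$ uniform processors, where $\rho_m<3/2$ is the positive root of $2x^m-x^{m-1}-\dots-x-2$. Mitsunobu, Suda, and Suppakitpaisarn proved that this is the worst case for $m=3,4,5$, and later computational work on the problem reaches seven processors. We prove that $\rho_m$ is the worst-case ratio for every $m$ with $6\le m\le25$. We also give an instance with 28 processors whose ratio exceeds $3/2$, so $\rho_m$ is not the worst-case ratio for any $m\ge28$. The cases $m=26$ and $m=27$ remain open.\\
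\textbf{Keywords:} Scheduling, LPT Algorithm, Uniform Processors, Approximation Ratio
\end{abstract}

\section{Introduction}
We study the scheduling problem $Q||C_{\max}$, which has the following features.
\begin{itemize}
\item \textbf{Tasks:} There are $n$ independent tasks, all known in advance. Each runs on one processor without interruption.
\item \textbf{Processors:} A task of size $t(i)$ needs time $t(i)/s(p)$ on a processor of speed $s(p)$.
\item \textbf{Objective:} The time at which the last task finishes is to be minimized.
\end{itemize}
The problem is NP-hard and has an approximation scheme \cite{HS}. Its standard fast heuristic is the LPT algorithm:
\begin{enumerate}
\item Sort the tasks by non-increasing size.
\item In this order, append each task to a processor on which it finishes earliest.
\end{enumerate}
Let $R_m$ be the supremum of the ratio between the LPT makespan and the optimal makespan, over all instances with $m$ processors and all ways of breaking ties.

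\subsection{Previous Works}
For identical processors, Graham \cite{Graham} found the exact ratio $4/3-1/(3m)$. For arbitrary speeds and unrestricted $m$, Dobson \cite{Dobson} placed the ratio between $1.512$ and $19/12$, and Friesen \cite{Friesen} between $1.52$ and $5/3$. Kov\'acs \cite{Kovacs} narrowed the interval to $[1.54,\,1+\sqrt3/3]$.

For fixed $m$, Gonzalez, Ibarra, and Sahni \cite{GIS} proved $\rho_m\le R_m\le2m/(m+1)$ and $R_2=\rho_2$. Mitsunobu, Suda, and Suppakitpaisarn \cite{MSS} proved $R_m=\rho_m$ for $m=3,4,5$ by classifying minimal instances with $m+1$ and $m+2$ tasks. They also noted that an example of Friesen gives $R_{94}>\rho_{94}$. Savant Aira, Scatamacchia, and Della Croce \cite{SSD} use mathematical programming to obtain ratios of algorithms of this type on up to seven processors. We therefore claim no priority for $m=6,7$, although our proof covers these values.

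\subsection{Our Contributions}
We show that $R_m=\rho_m$ for $6\le m\le25$ and that $R_m>3/2>\rho_m$ for $m\ge28$. Hence the first $m\ge2$ for which the bound of \cite{GIS} is not tight is 26, 27, or 28.

We do not enumerate schedules. We give each task a weight, and show that on every processor the optimal schedule carries less than $1/m$ more weight than LPT does before its last task. This is impossible, because the last task weighs~1. The proof is organized as follows.
\begin{enumerate}
\item Section 2 introduces a logarithmic weight.
\item Sections 3 and 4 add jumps to this weight at the sizes of tasks that LPT finishes after the optimal makespan. Section 3 settles the case in which such a task has size between about $3/2$ and $2$ times that of the smallest task.
\item Sections 4--6 check each processor in the remaining case.
\item Section 7 gives the main theorem and the instance with 28 processors.
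\end{enumerate}
Minimal counterexamples, domination, and weighting are established tools in this area \cite{CGJ,Dobson,Friesen,Kovacs}. Our weight is modeled on the chain of slow processors in the instance of \cite{GIS}. Our instance combines such chains with exchanges of tasks, in the spirit of \cite{Dobson,Friesen,Kovacs}. The new ingredient is the choice of the weight according to the finishing times in the LPT schedule.

\section{Preliminaries}
\subsection{Notations}
Tasks are numbered in the order in which LPT handles them. As in \cite{MSS}, $T'(p)$ is the set of tasks other than $n$ that LPT assigns to $p$, and $w'(p)$ is their total size. The set $T^*(p)$ consists of the tasks of $p$ in a fixed optimal schedule. We drop the argument $p$ when it is clear. Logarithms without a base are to the base $3/2$.

We have $(x-1)(2x^m-x^{m-1}-\dots-x-2)=(2-x)-x^m(3-2x)$, so $\rho_m<3/2$. Until the end of Section 6, \emph{we assume that $6\le m\le25$ and $R_m>\rho_m$}. Fix $\rho$ with $\rho_m<\rho<\min\{R_m,3/2\}$, so close to $\rho_m$ that the real number $M$ defined by $\rho^M(3-2\rho)=2-\rho$ satisfies $m<M<m+0.001$. Put
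\[
\eps=\frac1M,\qquad r=\rho-1,\qquad \delta=\frac32-\rho,\qquad
\theta=\frac{2\delta}r=\frac1r-2=\frac1{\rho^M-1}.
\]
In the \emph{low range} $m\le15$, let $\kappa=1/16$ and $\beta=0.47$. In the \emph{high range} $m\ge16$, let $\kappa=0.0399$ and $\beta=0.31$. From $\rho_6>1.474$, $\rho_{16}>1.4996$, and $\theta=1/(\rho^M-1)$ we obtain
\begin{align*}
&\theta<0.1081,\quad 4\delta\le\theta\le\eps,\quad \eps\ge\kappa(1+15\theta)&&\text{in both ranges},\\
&\theta<0.0016,\quad \eps\ge\kappa+9\delta,\quad M(1+\theta)\le25.003&&\text{in the high range}.
\end{align*}

\subsection{Minimality and Balance}
Among the instances with at most $m$ processors and ratio above $\rho$, take one with the fewest processors and, subject to this, the fewest tasks. Scale it so that the optimal makespan is 1 and $t(n)=1$. A task $i<n$ is \emph{late} if LPT finishes it after time~1. A task is \emph{small} if its size is below 2, and \emph{big} otherwise. The \emph{excess} of a size $x$ is its fractional part $\{x\}$.

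\begin{lemma}\label{min}
The following hold for every processor $p$.
\begin{enumerate}
\item[(a)] $\rho s-1<w'\le\rho s$.
\item[(b)] If $T'$ is a single task, or its last task is not late, then $w'\le s<2+\theta$.
\item[(c)] If LPT finishes a task $i<n$ at time $C$, on any processor, then the tasks of $T'(p)$ that precede $i$ have total size at least $Cs(p)-t(i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By minimality, $n$ is the first task to finish after time $\rho$. The greedy rule then gives (a), and it also gives (c).

Suppose that $T'(p)$ is a single task of size at least $s(p)$. Delete this task and $p$. In the optimal schedule, the remaining tasks of $T^*(p)$ fit in the place of the deleted task. LPT can assign the other tasks below $n$ as before, and $n$ still finishes after time $\rho$. This contradicts minimality; it is the simplest case of the principle of domination. So $w'\le s$ in both cases of (b), and (a) gives $s<1/r=2+\theta$.\qed
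\end{proof}

Given a weight function $\varphi$ on sizes, let $\Phi'(p)$ and $\Phi^*(p)$ be the total weights of $T'(p)$ and $T^*(p)$. We call $p$ \emph{balanced} if $\Phi^*(p)\le\Phi'(p)+\eps$.

\begin{lemma}\label{bal}
If $\varphi(1)=1$, then some processor is not balanced.
\end{lemma}
\begin{proof}
We have $\sum_p(\Phi^*(p)-\Phi'(p))=\varphi(t(n))=1>m\eps$.\qed
\end{proof}

\subsection{The Basic Weight}
For $0\le u<1+\theta$, define
\[
D(u)=1+\theta-u,\quad h(u)=\eps\log_\rho\frac{1+\theta}{D(u)},\quad
L(u)=u-h(u),\quad g(u)=\rho u+\rho-2.
\]
The function $h$ is increasing and convex, with $h(0)=0$, $h(1)=1$, and $h(1/2)\le0.265$. The function $L$ is concave, increases on $[0,1/2]$, and vanishes at 0 and 1. Hence $\varphi_0(x)=\lfloor x\rfloor+h(\{x\})=x-L(\{x\})$ is increasing and superadditive.

\begin{lemma}\label{step}
Let $0\le a<1$, $u\ge0$, and $a\ge g(u)$. Then $u<1+\theta$ and $h(u)\le h(a)+\eps$. If also $L(a)<L(y)$ for some $y\le a$, then $u\le a+\eps$.
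\end{lemma}
\begin{proof}
The first claims follow from $1+\theta-g(u)=\rho(1+\theta-u)$. In the last situation, $L$ decreases from $a$ on. So $u>a$ implies $u-a\le h(u)-h(a)\le\eps$.\qed
\end{proof}

For numerical estimates, put $\ell(u)=-\log(1-u)$ and $G(b)=\log(1.102\,b)$. Differentiation shows that $h'\le\eps\ell'$ on $[0,1)$ and $h'\ge\kappa\ell'$ on $[0,0.93]$. In particular $h(u)\ge2.466\kappa u$. Since $\mathrm e\ln1.5>1.102$, tangent lines give, for all $b,x>0$,
\begin{equation}\label{tan}
-\log x\ge G(b)-bx,\qquad\text{and hence}\qquad Mh(u)\ge G(b)-bD(u).
\end{equation}
For $2.47\kappa\le\alpha\le35\kappa$, the tangent of $\kappa\ell$ with slope $\alpha$ touches it within $[0,0.93]$. By convexity of $h$,
\begin{equation}\label{line}
h(u)\ge\alpha u-d_\alpha\quad(0\le u\le1),\qquad d_\alpha=\alpha-\kappa G(\alpha/\kappa).
\end{equation}
For $\kappa=1/16$, we have $d_{0.4}\le0.099$ and $d_{0.68}\le0.298$. For $\kappa=0.0399$, we use the following values.
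\[
\begin{array}{c|ccccccc}
\alpha&0.39&0.4&0.641&2/3&0.68&0.712&1.2\\\hline
d_\alpha\le&\ 0.157\ &\ 0.1637\ &\ 0.359\ &\ 0.3801\ &\ 0.392\ &\ 0.419\ &\ 0.8556
\end{array}
\]
For $\kappa=0.0399$ and $\alpha\ge0.2$, the function $\kappa\ell(u)-\alpha u$ decreases on $[0,1/2]$, and $\kappa\ell(1/2)>0.0682$.

\section{Instances with a Late Task of Size in $[\rho,2)$}
\begin{theorem}\label{barrier}
No late task has size in $[\rho,2)$.
\end{theorem}
\begin{proof}
Otherwise, let $1+y$ be the smallest such size. Call sizes at least $1+y$ \emph{heavy} and the others \emph{light}. Let $J=\max_{[0,y]}L$, and define
\[
\varphi(x)=\varphi_0(x)\ \text{ for light }x,\qquad
\varphi(x)=\min\{x,\varphi_0(x)+J\}\ \text{ for heavy }x.
\]
We show that every processor is balanced, contradicting Lemma \ref{bal}. Note that $\Phi^*\le s$. In this proof we use $\kappa=0.0399$ in both ranges.

Suppose that $s<1+y$. Then $T^*$ is empty or is one light task $1+u$. In the latter case, either $\Phi'\ge2$, or $T'$ is one task $1+a$ with $a\ge g(u)$ and Lemma \ref{step} applies.

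Now let $s\ge1+y$. By Lemma \ref{min}(c), the heavy tasks of $T'$ have total size above $s-1-y$. So there is a heavy task, and at most one light task finishes by time 1. If there is a light task, then the last task is late, by Lemma \ref{min}(b).

Put $\Gamma(x)=\varphi(x)-0.68x$. Since $s<0.68(w'+1)$, it suffices that $\Gamma$ sums to at least $0.641$ over $T'$. For $a\le r$ we have $L(a)\le J$. For $a\ge r$, the argument for (\ref{line}) gives
\[
h(a)+J\ge r+h(a)-h(r)\ge r-\kappa\ell(r)+0.68a-0.392\ge0.68a+0.018.
\]
Hence $\Gamma\ge0.338$ for a small heavy task and $\Gamma\ge0.64$ for a big task. A light task has $\Gamma\ge-0.072$. A late light task has excess below $r$, so it has $\Gamma\ge0.048$. The light tasks thus contribute at least $-0.024$ in total. This settles the case of two or more heavy tasks, and the case of one big task with exactly one light task.

It remains to consider a single heavy task, of size $z$. Then $s<z+1+y$. Since $L'\le1$, we have $z-\varphi(z)\le1-y$. With two or more light tasks, $\Phi'\ge z+1+y>s$. If $z$ is big and alone, then $s<2+\theta\le\Phi'+\eps$.

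Finally, let $z=1+a$ be small and accompanied by $k\in\{0,1\}$ light tasks. Put $\sigma=s-1-k$; we may assume $\sigma\ge0$. A light task here has excess below $r$, so Lemma \ref{min}(a) gives $a\ge g(\sigma)$. By Lemma \ref{step},
\[
\Phi'+\eps\ge1+k+\min\{\sigma,h(\sigma)+J\}.
\]
If $\sigma<2r$, then $T^*$ has at most one heavy task, so $\Phi^*\le\min\{s,\varphi_0(s)+J\}$, as required. If $\sigma\ge2r=g(1)$, then $L(2r)\le\eps<0.189\le L(r)\le J$. By concavity $L(\sigma)\le J$, so the right side above equals $s$.\qed
\end{proof}

\section{Weights for the Remaining Instances}
From now on, every late small task has excess below $r<1/2$. We regard a task of size $x$ as $\lfloor x\rfloor$ \emph{pieces}: one main piece of size $1+\{x\}$, and $\lfloor x\rfloor-1$ extra pieces of size 1. For the processor under consideration, the pieces of $T'$ have excesses $a_1\ge\dots\ge a_N$, and those of $T^*$ have excesses $u_1\ge\dots\ge u_K$. The late small tasks and the extra pieces of $T'$ are its \emph{tail pieces}. The others are its \emph{head pieces}.

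A processor is a \emph{pair} if $T'$ consists of two small tasks and $K=2$. Its \emph{slack} is
\[
S=\eps+h(a_1)+h(a_2)-h(u_1)-h(u_2).
\]
It \emph{straddles} $y$ if $a_2<y\le u_2$.

\begin{lemma}\label{slack}
Let a pair straddle the excess $y$ of a late small task.
\begin{enumerate}
\item[(a)] $S\ge\beta y$.
\item[(b)] In the high range, suppose that the task finishes at time $C$ or later, where $1.244\le C\le1.25$. Define $v$ by $1+a_1=(2C-1)(1+v)$, and put $V=1+2\log(1-v)-\log D(a_1)$. Then $v\ge y$, $V\ge1$, and $S\ge\eps V\ge0.7y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\sigma=u_1+u_2$. Lemma \ref{min} gives $a_1\ge y$ and $a_1+a_2\ge\rho\sigma-2\delta$. Thus $a_1\ge g(\sigma)$ and $\sigma<1+\theta$. By convexity, $S\ge\eps+h(a_1+a_2-y)-h(\sigma-y)$. Moreover,
\[
D(a_1+a_2-y)\le\rho D(\sigma-y)-r(1+y),\qquad D(\sigma-y)\le D(y).
\]
Since $\rho/r=3+\theta$, we get $S\ge-\eps\log(1-x)$, where
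\[
x=\frac{1+y}{(3+\theta)D(y)}\ge\frac{x_0}{(1+\theta/3)(1+2\theta)},\qquad x_0=\frac{1+y}{3(1-y)}.
\]
We have $-\ln(1-x)\ge2.14x^{5/3}$ and $x_0^{5/3}\ge1.49y$; the quotients are smallest near $x=0.612$ and $y=0.277$. With $\eps\ge\kappa(1+15\theta)$, this yields $S\ge7.86\kappa y\ge\beta y$.

(b) Lemma \ref{min}(c) gives $1+a_1\ge C(2+u_1+u_2)-1-y$. Hence $(2C-1)v\ge Cu_1+(C-1)u_2$, so $v\ge u_2\ge y$ and $u_1\le v+(v-u_2)/5$. As $v<0.345$, it follows that $(1-u_1)(1-u_2)\ge(1-v)^2$. Also $D(a_1)\le0.5136-1.488v<(1-v)^2$. Using $D(u)\ge(1+\theta)(1-u)$ and $D(a_2)\le1+\theta$, we obtain
\[
S=\eps\log_\rho\frac{\rho D(u_1)D(u_2)}{D(a_1)D(a_2)}\ge\eps V,\qquad V\ge1.
\]
Finally, $1+2\log(1-v)-\log(0.5136-1.488v)\ge17.55v$; the quotient is smallest near $v=0.243$. Since $\eps>0.03999$, we get $\eps V\ge0.7y$.\qed
\end{proof}

We now define the weights. In the high range, a late small task is \emph{very late} if it finishes at time $1.244$ or later. In the low range no task is very late. Let
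\[
c(y)=\min\{1.8y,\ 0.051+0.84y\}.
\]
The \emph{jump} of a very late task with excess $y$ is the minimum of $c(y)-h(y)$ and the slacks of all pairs that straddle $y$. The jump of any other late small task with excess $y$ is $\beta y$. Let $J(u)$ be the largest jump of a late small task with excess at most $u$, or 0 if there is none, and let $J^*=J(1/2)$. Put
\[
\psi(u)=\begin{cases}h(u)+J(u)&(0\le u\le1/2),\\ \min\{u,h(u)+J^*\}&(1/2<u<1),\end{cases}
\qquad \varphi(x)=\lfloor x\rfloor+\psi(\{x\}).
\]
A piece with excess $u$ thus weighs $1+\psi(u)$. It is \emph{capped} if $\psi(u)<h(u)+J(u)$. Let $\eta=\sup_u(\psi(u)-u)$, so that $\Phi^*\le s+K\eta$.

\begin{lemma}\label{prop}
\begin{enumerate}
\item[(a)] The function $\psi$ is non-decreasing, $\psi(0)=0$, and $J^*\le L(1/2)$. A tail piece with excess $y$ has $J(y)\ge\beta y$, and $J(y)\ge0.7y$ if it is very late.
\item[(b)] In the low range, $\eta=0$.
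\item[(c)] In the high range, $\psi\le c$ on $[0,1/2]$, $\psi(u)\le1.8u$ for all $u$, $\psi(u)\le u$ for $u\ge0.32$, and $\psi(u)\le0.21+0.53u$ for $u\le0.85$. Also $J^*\le0.403$, $\eta\le0.0425$, and capped pieces have excess above $0.95$. If $\eta>0$, some very late task has jump at least $2\eta$.
\item[(d)] If $s\ge3/2$ and the first task of $T'$ is small, then $J(a_1)=J^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the low range, $h(u)\le0.53u$ on $[0,1/2]$, which gives (b). In the high range, $c-h$ is increasing and at least $0.7u$ on $[0,1/2]$. So $J\le c-h$ there, and Lemma \ref{slack} gives the lower bounds on the jumps. Part (a) follows.

For $u>1/2$ in the high range, $h(u)+J^*\le0.471+(\ell(u)-\ell(1/2))/16$. This and $\psi\le c$ give the numerical bounds in (c). If $\psi(u)>u$, then $J(u)>\beta u$ is the jump of a very late task. In that case $\psi(u)-u\le\min\{0.8u,0.0425\}\le L(u)$, which means $J(u)\ge2(\psi(u)-u)$.

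Part (d) follows from Lemma \ref{min}(c).\qed
\end{proof}

We record two estimates. In the low range, $\Phi^*\le s<0.68(w'+1)$, so a processor is balanced if
\begin{equation}\label{low}
\eps+\sum_i\bigl(0.32+\psi(a_i)-0.68a_i\bigr)\ge0.68.
\end{equation}
Every term of the sum is at least $0.022$. A tail piece has $\psi(a)\ge0.624a$ and contributes at least $0.292$. A capped piece contributes at least $0.48$.

In the high range, a tail piece has $\psi(a)\ge0.408a$, and $\psi(a)\ge0.798a$ if it is very late. For $s<6.7$ and $0<\alpha\le1.2$, Lemma \ref{min}(a) and $\eps\ge\kappa+9\delta$ give
\begin{equation}\label{high}
\Phi'+\eps\ge N+\kappa+\alpha\bigl(\tfrac32s-1-N\bigr)+\sum_i\bigl(\psi(a_i)-\alpha a_i\bigr).
\end{equation}

\begin{lemma}\label{cap}
Suppose that $N\in\{2,3\}$, the last task of $T'$ is small and late, and some piece of $T'$ is capped. Then the processor is balanced.
\end{lemma}
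\begin{proof}
In the low range, use (\ref{low}). In the high range, $K\le N+1$, and we use (\ref{high}) with $\alpha=2/3$. The capped piece contributes at least $0.316$, the last task at least $-0.13$, and a third piece at least $-0.3801$. Hence $\Phi'+\eps-s\ge0.179\ge4\eta$.\qed
\end{proof}

\begin{lemma}\label{two}
Every processor with $N\le2$ is balanced.
\end{lemma}
\begin{proof}
If $N=0$, then $s<1$ and $K=0$. The case $K<N$ is trivial. If $N=2$ and Lemma \ref{min}(b) applies, then $s<2+\theta$ and $\Phi^*\le2+\eps$. Otherwise $T'$ consists of $N$ small tasks, with $a_2<r$ if $N=2$. In both cases, $a_1\ge g(s-N)$.

If $K>N$, put $\sigma=s-N-1\ge0$. Lemma \ref{step} gives $\sigma<\theta$, so $K=N+1$. Since $h'(1)>1.8$, it also gives $h(a_1)+\eps\ge h(1+\sigma)\ge1+1.8\sigma$. As $\Phi^*\le N+1+1.8\sigma$, the processor is balanced.

If $K=N=1$, then $J(a_1)\ge J(u_1)$ by Lemma \ref{min}(c). Lemma \ref{step} gives $\psi(u_1)\le\psi(a_1)+\eps$, whether or not $a_1$ is capped.

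If $K=N=2$, the processor is a pair, and by Lemma \ref{cap} we may assume that $a_1$ is not capped. Since $J(a_1)=J^*$, it suffices to show $J(u_2)-J(a_2)\le S$. We have $S\ge0$, because $h(a_1)+\eps\ge h(u_1+u_2)\ge h(u_1)+h(u_2)$. If $J(u_2)>J(a_2)$, then $J(u_2)$ is the jump of a task whose excess the pair straddles. This jump is at most $S$, by definition or by Lemma \ref{slack}(a).\qed
\end{proof}

\section{Processors with Three Pieces}
Let $N=3$. By Lemma \ref{min}(b), $T'$ consists of three small tasks, or of one big and one small task. Its last task is small and late; call its excess $y$. Thus $s<(6+r)/\rho<4.4$ and $K\le4$. We may assume that $K\ge2$ and, by Lemma \ref{cap}, that no piece of $T'$ is capped.

We call the processor \emph{critical} if one of the following holds:
\begin{itemize}
\item $K=4$, or we are in the low range and $s\ge4$;
\item $K=3$ and $u_1>0.96$;
\item $K=2$ and $u_2>0.96$.
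\end{itemize}

\begin{lemma}\label{crit}
Every critical processor is balanced.
\end{lemma}
\begin{proof}
Let $\lambda=1$ in the low range and $\lambda=1.8$ in the high range. In the three cases above, take $(u,\xi)=(1,s-4)$, $(u_1,u_2+u_3)$, and $(u_2,0)$, respectively. Then $0.96\le u\le1$, $\xi\ge0$, and
\[
s\ge4-2(1-u)+\xi,\qquad \Phi^*\le3+\min\{1,h(u)+J^*\}+\lambda\xi.
\]
In particular $s\ge3.92$ and $w'>4.5$, so $T'$ has three small tasks and $a_3=y$. In the high range, the last task finishes after $\rho-1/s>1.244$, so it is very late. Lemma \ref{min}(a) and $2\delta=r\theta$ give
\begin{equation}\label{DD}
D(a_1)+D(a_2)\le y-\rho\xi+2\rho D(u).
\end{equation}
Put $z=Mh(u)\le M$ and $Z=1+Mh(a_1)+Mh(a_2)$.

\smallskip\noindent\emph{Case 1 ($z\le17.5$).}
As $J(a_1)=J^*$, it suffices to show $\eps Z+h(y)+2J(y)\ge h(u)+\lambda\xi$. Let $\alpha=1.09$ in the low range and $\alpha=1.49$ in the high range. Then $h(y)+2J(y)\ge\alpha y$ and $\alpha\rho\ge\lambda$. By (\ref{DD}) and (\ref{tan}) with $b=\alpha M$, it is enough that
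\[
1+2G(\alpha M)\ge z+3\alpha MD(u).
\]
The right side is convex in $u$, so we check the two endpoints.

At $u=0.96$ we have $z\le\min\{M,7.94\}$. For $m=6$, $7\le m\le15$, and $m\ge16$, the right side is at most $9$, $10.9$, and $12.6$, while the left side is at least $10.7$, $11.5$, and $17.1$.

For $m\le17$, the other endpoint is $u=1$, where the right side is $M+3\alpha M\theta$. The inequality holds for each of these twelve values of $m$. It is closest for $m=15$, where it reads $15.26>15.15$. For $m\ge18$, the other endpoint has $z=17.5$ and $D(u)=(1+\theta)\rho^{-z}\le0.00084$. There the right side is below $17.6$ and the left side is above $17.7$.

\smallskip\noindent\emph{Case 2 ($z>17.5$).}
We are in the high range and $D(u)\le0.00084$. So (\ref{DD}) gives $D(a_1)+D(a_2)\le y-\rho\xi+0.0026$. Let $j$ be the jump of the last task. It suffices to show
\begin{equation}\label{goal}
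\eps Z+h(y)+3j\ge1+1.8\xi.
\end{equation}

Suppose that $j=c(y)-h(y)$. Since $Z-2Mh(y)>0$, $Mh(y)\le3.42y$, and $M<25.001$, it is enough that
\[
Z-6.84y+75c(y)\ge25.001+45.01\xi.
\]
By (\ref{tan}), $Z\ge1+2G(b)-b(y+0.0026)+b\rho\xi$. If $c(y)=1.8y$, take $b=128$; the left side is then at least $25.07+191\xi$. Otherwise take $b=56$; it is then at least $25.01+83\xi$.

Suppose instead that $j$ is the slack of a pair $q$ that straddles $y$. Let $a_q$ be the excess of the first task of $q$, and put $d=D(a_q)$. The last task of our processor finishes after $\rho-1/s\ge1.25-D(u)/4\ge1.24979$. Apply Lemma \ref{slack}(b) to $q$ with $C=1.24979$. It gives $j\ge\eps V$, where
\[
V=1+2\log(1-v)-\log d\ge1,\qquad y\le v\le(0.5015-d)/1.5.
\]
From $1.8y\ge j\ge\eps$ we get $y>0.02$. Therefore $s(q)\ge2+2y>s/2$, since $s<(6+y)/\rho$. The second task of our processor finishes no earlier than $2(1+a_2)/s$, so LPT would have preferred $q$ if $q$ had been empty. Hence $a_q\ge a_2$, that is, $d\le D(a_2)$.

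Use (\ref{tan}) with $b=31$ for $a_1$ and $b=15$ for $a_2$. Together with $Mh(y)\ge2.46y$ and $6\log(1-v)\ge-18.02v$, this gives
\begin{align*}
Z+Mh(y)+3V&\ge19.545-28.54y-18.02v+16d-3\log d+46\xi\\
&\ge3.978+47.04d-3\log d+46\xi\\
&\ge3.978+3G(15.68)+46\xi\ >\ 25.05+46\xi.
\end{align*}
This implies (\ref{goal}).\qed
\end{proof}

\begin{lemma}\label{spread}
Every non-critical processor with $N=3$ is balanced.
\end{lemma}
\begin{proof}
Let $3+\sigma$ be the total size of $T^*$, so that $a_1+a_2+a_3\ge3\rho-4+\rho\sigma$. Write $\hat x=x/(1+\theta)$ and $\eps'=\eps\ln1.5/\ln\rho$. Then $h(x)=\eps'\ell(\hat x)$ and $\eps\le\eps'\le(1+\theta)\eps$. Put
\[
\Lambda=\bigl(\eps+h(a_1)+h(a_2)+\psi(a_3)\bigr)/\eps',
\]
so that $\Phi'+\eps=3+J(a_1)+J(a_2)+\eps'\Lambda$.

We first bound $\Lambda$ for $\sigma\ge0$. Since $a_3\in\{0,y\}$, we have $\psi(a_3)/\eps'\ge(2.466+\beta M)\hat a_3$. Also $\ell(x)\ge G(b)-b+bx$. In the low range, $\sum\hat a_i\ge0.38+1.474\hat\sigma$ and $\eps/\eps'\ge0.956$, and we take $b=5.28$. In the high range, $\sum\hat a_i\ge0.498+1.4996\hat\sigma$ and $\eps/\eps'\ge0.999$. There we take $b=6$, and also $b=13$ together with $\hat a_3\le1/2$. The results are
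\begin{equation}\label{Lam}
\Lambda\ge\begin{cases}1.08+7.78\hat\sigma&\text{(low range)},\\
\max\{1.3+8.99\hat\sigma,\ 11.2+19.4(\hat\sigma-1)\}&\text{(high range)}.\end{cases}
\end{equation}
In both ranges $\Lambda\ge8.5\hat\sigma$ for $0\le\hat\sigma\le1$.

Let $\bar\ell$ interpolate $\ell$ linearly at $0$, $1/3$, $1/2$, and $0.96$, with its last segment extended to 1. It is convex and is at least $\ell$ on $[0,0.96]$. Its slope is below $13.6$, and $\bar\ell(1)<8.5$.

If $K=3$, then $J(a_1)\ge J(u_1)$. For three small tasks this is Lemma \ref{prop}(d). With a big task, it follows from $a_1\ge0.21+0.73\sigma\ge\min\{\sigma,1/2\}$.

\smallskip\noindent\emph{Case 1 ($K=3$, and no very late task has excess in $(a_2,u_2]$).}
Here $J(u)\le\max\{J(a_2),\beta u\}$ for $u\le u_2$. If we are in the high range and $J(u_2)\le J(a_2)$, we use $\psi(u_3)\le c(u_3)$. Otherwise we use $J(u_2)+J(u_3)-J(a_2)\le\beta(u_2+u_3)$. Accordingly, $(\Phi^*-3-J(a_1)-J(a_2))/\eps'$ is at most $1.276+Q_1$ or at most $Q_2$, where
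\begin{align*}
Q_1&=\bar\ell(\hat u_1)+\bar\ell(\hat u_2)+21.01\hat u_3,\\
Q_2&=\bar\ell(\hat u_1)+\bar\ell(\hat u_2)+\bar\ell(\hat u_3)+7.76(\hat u_2+\hat u_3).
\end{align*}
Both functions are convex and vanish at the origin. Evaluating them at $(1,0,0)$, $(\frac12,\frac12,0)$, and $(\frac13,\frac13,\frac13)$ shows that $Q_1\le9.01\hat\sigma$ and $Q_2\le8.5\hat\sigma$ for $\hat\sigma\le1$. The case $\hat\sigma>1$ arises only in the high range. There we scale $(\hat u_1,\hat u_2,\hat u_3)$ to sum 1 and use the bound on the slope of $\bar\ell$. This bounds both $1.276+Q_1$ and $Q_2$ by $10.29+18.8(\hat\sigma-1)$. In all cases (\ref{Lam}) suffices.

\smallskip\noindent\emph{Case 2 ($K=3$, and a very late task has excess $y_0\in(a_2,u_2]$).}
We may assume $\sigma\ge0.001$, since otherwise $\Phi^*\le3+\eps$. By Lemma \ref{min}(c), the tasks of $T'$ that precede the very late task have total size at least $1.244s-1-y_0\ge2.732+0.744\sigma$. Of three small tasks, only the first could precede it. So $T'$ has a big task, of size $2+a$.

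We have $a>\rho\sigma-2\delta\ge\sigma/2\ge y_0$. Hence $a_1=a$ and $a_2=y<y_0$, and only the big task precedes the very late one. Thus $a\ge0.732+0.744\sigma$ and $\sigma<0.37$. Using (\ref{tan}) with $b=20.3$, we obtain
\[
\Phi^*-3-J(a_1)\le h(u_1)+c(u_2)+c(u_3)\le\eps(2.56+15.1\sigma)\le\eps+h(a).
\]

\smallskip\noindent\emph{Case 3 ($K=2$ and $J(a_1)\ge J(u_2)$).}
If $u_1<1/2$, then $\Phi^*\le3$. Otherwise put $\tau=1-u_1$, so that $\sigma=u_2-\tau$ and
\[
\Phi^*-3-J(a_1)\le h(u_2)-\tau\le\eps'\bigl(\bar\ell(\hat u_2)-5\hat\tau\bigr).
\]
If $\sigma\le0$, the right side is not positive. If $\sigma>0$, the point $(\hat u_2,\hat\tau)$ lies in the triangle with vertices $(0,0)$, $(1,0)$, and $(\frac12,\frac12)$. By convexity, the right side is at most $8.5\eps'\hat\sigma\le\eps'\Lambda$.

\smallskip\noindent\emph{Case 4 ($K=2$ and $J(a_1)<J(u_2)$).}
Then $a_1<\min\{r,u_2\}$, and $T'$ has a big task by Lemma \ref{prop}(d). From $a_1+a_2\ge3\rho-4+\rho\sigma$ we get $y\ge\rho\sigma-2\delta$ and $\sigma<0.36$. Moreover,
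\[
\Phi'+\eps-3\ge\eps+2.466\kappa(a_1+a_2)+\beta y.
\]
For $\sigma\ge0$, the right side is at least $0.127+0.919\sigma$ in the low range and at least $0.088+0.6\sigma$ in the high range. In the low range, $\Phi^*-3\le\sigma$. In the high range, $u_1<1+\sigma-a_1<0.85$, so Lemma \ref{prop}(c) gives $\Phi^*-3\le0.53\sigma-0.05$. In both ranges the processor is balanced, whatever the sign of $\sigma$.\qed
\end{proof}

\section{Processors with Four or More Pieces}
Let $N\ge4$. Suppose that $T'$ has $e$ head pieces of total size $W_h$ and $l$ tail pieces of total size $W_t$. By Lemma \ref{min}(b), $T'$ has at least two tasks and its last task is late. Thus $l\ge1$, and if $l=1$, all tasks of $T'$ are small.

We have $W_h\le s$. This is clear if some small task of $T'$ finishes by time 1. Otherwise all head pieces are main pieces of big tasks, and $W_h\le\frac23w'\le s$. Consequently $rs<W_t+1$. Combining this with $\rho s<W_h+W_t+1$ gives
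\begin{equation}\label{mix}
(\alpha+\gamma r)s\le\alpha W_h+\gamma W_t+\gamma\qquad\text{whenever }\gamma\ge\alpha\ge0.
\end{equation}

\begin{lemma}\label{fourlow}
In the low range, every processor with $N\ge4$ is balanced.
\end{lemma}
\begin{proof}
If $l\ge2$, then (\ref{low}) holds, since $2(0.292)+2(0.022)+0.0625>0.68$. If $l=1$, let $y$ be the excess of the last task, and use (\ref{mix}) with $\alpha=0.4$ and $\gamma=1.27$. Each of the at least three head pieces has $1+\psi(a)-0.4(1+a)\ge0.501+0.47y$. Therefore
\[
\Phi'+\eps-s\ge3(0.501+0.47y)-(0.27+0.646y)-1.27+0.0625>0.\quad\qed
\]
\end{proof}

The rest of this section concerns the high range. Suppose first that $s<3.92$, so that $K\le3$. Either all pieces of $T^*$ have excess below $0.32$ and $\Phi^*<4$, or $\Phi^*\le s+2\eta<4+\eps$. In both cases the processor is balanced.

So assume $s\ge3.92$. If the last task is small, it is very late, and we designate it. Otherwise we designate any extra piece. Let $y$ be the excess of the designated piece, and let $w$ be the largest excess of the other tail pieces, or 0 if there are none. Then
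\[
\psi(y)\ge0.798y,\qquad J^*\ge\max\{0.7y,\ 0.31w,\ 2\eta\}.
\]
We will also use $\Phi^*\le1.8s-0.8K$, which follows from $\psi(u)\le1.8u$.

\begin{lemma}\label{ltwo}
The processor is balanced if $l\ne2$ or $e\ge4$.
\end{lemma}
\begin{proof}
\emph{Case 1 ($l=1$).}
Here $s<(2+y)/r<4.004+2.002y$, so $K\le5$. We claim that $\Phi'+\eps\ge4.137+2.8y$. If $N\ge5$ or some piece is capped, this follows from $\psi(a_i)\ge0.798y$. Otherwise $\sum a_i>0.878$, so $\sum h(a_i)\ge4h(0.2195)>0.0975$, and each $J(a_i)\ge0.7y$. This proves the claim.

If $K\le3$, the bound $\Phi^*\le s+3\eta$ suffices. If $K\ge4$, the average of the bounds $1.8s-3.2$ and $s+5\eta$ is below $4.112+2.803y$, which also suffices.

\smallskip\noindent\emph{Case 2 ($l\ge3$).}
Put $j=\min\{J^*,0.097\}$ and
\begin{gather*}
\alpha=0.641+0.54j,\qquad \mu=1+\min\{0.0404,j/2\},\\
\gamma=\min\{0.719-0.08j,\ 0.8-1.08j\}.
\end{gather*}
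Then $\gamma\ge\alpha$ and $\alpha+\gamma r\ge\mu$. Lemma \ref{prop}(c) gives $1+\psi(u)\le\mu(1+u)$, so $\Phi^*\le\mu s$.

Every piece has $1+\psi(a)\ge\alpha(1+a)$. This is clear if it is capped. If $a<1/2$, it follows from $1+h(a)\ge0.712(1+a)$. Otherwise, take a convex combination of $1+h(a)\ge0.641(1+a)$ and $1.131+h(a)\ge0.712(1+a)$, both of which follow from (\ref{line}).

By (\ref{mix}), it remains to show that the terms $1+\psi(a)-\gamma(1+a)$ of the tail pieces sum to at least $\gamma-\kappa$. The designated piece contributes at least $1-\gamma$.

If $j<0.097$, then $w\le j/0.31$, and every other tail piece contributes at least $1-\gamma-1.005j>0$. The surplus is then at least
\[
3.0399-4\gamma-2.01j=\max\{0.1639-1.69j,\ 2.31j-0.1601\}>0.
\]
If $j=0.097$, then $\gamma<0.6953$. Every other tail piece contributes at least $1-1.5\gamma+0.155+0.0682>0.18$, and the surplus is at least $0.3047+0.36+0.0399-0.6953>0$.

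\smallskip\noindent\emph{Case 3 ($l=2$ and $e\ge4$).}
There is at most one big task, since with two of them the last task would be big and $e$ would be 2. Let $j$ be the least value of $J(a)$ over the small tasks of $T'$ that finish by time 1. These tasks precede every very late task, by Lemma \ref{min}(c) and $1.244s-1.5>s-1$. They also precede the late tasks of $T'$. Hence $j\ge\max\{2\eta,0.7y,0.31w\}$.

Use (\ref{mix}) with $\alpha=0.4$ and $\gamma=1.201$. A head piece has $1+\psi(a)-0.4(1+a)\ge0.4363$, and at least $0.4363+j$ if it is a small task. Without a big task, we get
\[
\Phi'+\eps-s\ge0.1821+4j-0.793w-0.403y\ge0.1821+0.866j.
\]
With a big task, $4j$ is replaced by $3j$, but $w=0$, so the final bound still holds. For $K\le6$ this is enough, since $0.1821+1.732\eta\ge6\eta$.

Now let $K\ge7$. We have $s<(3+w+y)/r<6.005+2.002(w+y)$ and $w+y\le4.655j$. Hence $\Phi'+\eps-s\ge0.274+0.092(s-7)$. If $K=7$, this is at least $\min\{0.8(s-7),0.2975\}\ge\Phi^*-s$. If $K\ge8$, then $s<8.01$ gives $\Phi^*-s<0.01$.\qed
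\end{proof}

\begin{lemma}\label{last}
The processor is balanced if $l=2$ and $e\in\{2,3\}$.
\end{lemma}
\begin{proof}
Here $N=e+2$ and $s<(2e+4)/\rho<6.7$, so (\ref{high}) applies. Put $\sigma=s-N$. Call a piece of $T^*$ \emph{full} if its excess is above $0.97$, and let $k$ be the number of full pieces. Then $k\le s/1.97$, so $k\le e$.

\smallskip\noindent\emph{Case 1 ($K+k\ge N+1$).}
By convexity, $h(1-\tau)\le1-15.3\tau$ for $0\le\tau\le0.03$. So a full piece of size $x=2-\tau$ weighs at most
\[
2+\min\{-\tau,\ J^*-15.3\tau\}\le1.8x-1.6+0.056J^*.
\]
Any other piece of size $x$ weighs at most $1.8x-0.8$. With $j=\min\{J^*,0.323\}$ and $J^*\le0.403$, we get $\Phi^*\le N+1.8\sigma-0.8+0.07ej$.

Use (\ref{high}) with $\alpha=1.2$. Each head piece has $\psi(a)-1.2a\ge j-0.8556$. This follows from (\ref{line}) if $J(a)=J^*$ and the piece is not capped. It follows from $h(a)-1.2a\ge-0.532$ if $a<1/2$, and it is clear for a capped piece. For the tail pieces,
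\begin{align*}
1.2w-\psi(w)&\le\min\{0.792w,0.377\}\le\min\{2.56j,0.377\},\\
1.2y-\psi(y)&\le\min\{0.402y,0.182\}\le0.575j.
\end{align*}
Thus $\Phi'+\eps-\Phi^*$ is at least $0.328+1.285j-\min\{2.56j,0.377\}$ for $e=2$, and at least $0.073+2.215j-\min\{2.56j,0.377\}$ for $e=3$. Both expressions are positive.

\smallskip
In the remaining cases $K+k\le N$, so $\Phi^*\le s+N\eta$. Put $f(a)=\psi(a)-2a/3+0.3801$, which is non-negative. With $\alpha=2/3$, (\ref{high}) gives
\begin{equation}\label{B}
\Phi'+\eps-s\ge B_e+\sum_{\text{head}}f(a_i)-0.259w,\qquad B_2=-0.0537,\quad B_3=-0.1004.
\end{equation}

\smallskip\noindent\emph{Case 2 (some head piece is capped).}
That piece has $f>0.69$, so the right side of (\ref{B}) exceeds $5\eta$.

\smallskip\noindent\emph{Case 3 (no head piece is capped, and one of them has $J(a)<J^*$).}
Then $a<1/2$, and $J^*\ge0.31a$ because $J^*$ is the jump of a task with larger excess. If $w>0$, there is no big task, so $a\ge w$. In any case $J(a)\ge0.259w$. Every head piece has $f\ge\min\{J^*,0.1149\}$. Therefore
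\[
\sum_{\text{head}}f(a_i)-0.259w\ge0.3801+\kappa\ell(a)-\tfrac23a+(e-1)\min\{0.31a,0.1149\}.
\]
The right side is at least $0.1149e$. This is immediate if $0.31a\ge0.1149$, and otherwise it follows from $\kappa\ell(a)\ge0.098a$. Finally, $B_e+0.1149e\ge0.0425(e+2)$ for $e=2,3$.

\smallskip
In the last two cases, every head piece has $\psi(a)=h(a)+J^*$.

\smallskip\noindent\emph{Case 4 (some $u_i$ lies in $[0.35,0.97]$).}
Then $L(u_i)\ge0.28$, so $\Phi^*\le s+(N-1)\eta+J^*-0.28$. By (\ref{B}), $\Phi'+\eps\ge s+B_e+J^*$. This suffices, since $B_e+0.28\ge0.17\ge(N-1)\eta$.

\smallskip\noindent\emph{Case 5 (no $u_i$ lies in $[0.35,0.97]$).}
A piece of $T^*$ that is not full has $h(u)\le0.19u$, and hence
\[
\psi(u)\le\frac eN(J^*+0.19u)+\frac2N(0.051+0.84u)\le\frac{eJ^*+0.102}N+0.585u.
\]
A full piece of size $2-\tau$ weighs at most $2-0.585\tau$. Summing over the pieces and using $K+k\le N$ gives $\Phi^*\le N+eJ^*+0.102+0.585\sigma$. On the other hand, (\ref{high}) with $\alpha=0.39$ gives $\Phi'+\eps\ge N+eJ^*+0.115+0.585\sigma$.\qed
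\end{proof}

\section{Tight Approximation Ratios for up to 25 Processors}
\begin{theorem}\label{main}
For $2\le m\le25$, the worst-case approximation ratio of LPT on $m$ uniform processors is $\rho_m$.
\end{theorem}
\begin{proof}
The inequality $R_m\ge\rho_m$ and the case $m=2$ are proved in \cite{GIS}. The cases $m=3,4,5$ are the main theorem of \cite{MSS}.

Let $6\le m\le25$, and suppose that $R_m>\rho_m$. Consider the minimal instance of Section 2. By Theorem \ref{barrier}, the weight function of Section 4 is defined, and it has $\varphi(1)=1$. Every processor is balanced: by Lemma \ref{two} if $N\le2$, by Section 5 if $N=3$, and by Section 6 if $N\ge4$. This contradicts Lemma \ref{bal}.\qed
\end{proof}

The next theorem shows that the range in Theorem \ref{main} can be extended by at most two values.

\begin{theorem}
For every $m\ge28$, we have $R_m\ge2777/1850>3/2>\rho_m$.
\end{theorem}
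\begin{proof}
Consider the following instance with 28 processors and 34 tasks. The third column is an assignment of all tasks with makespan 1. The fourth column is the LPT assignment of all tasks but the last, which has size 1000.
\[
\begin{array}{c|c|c|c}
\text{speed}&\text{copies}&\text{makespan 1}&\text{LPT}\\\hline
4000&1&\ 1000,1000,1000,1000\ &\ 1898,1850,1258\\
2516&3&1258,1258&1898,1000\\
1898&4&1898&1850\\
1850&5&1850&1777\\
1777&5&1777&1668\\
1668&5&1668&1504\\
1504&5&1504&1258
\end{array}
\]
We verify the fourth column. The four tasks of size 1898 go to the four fastest processors, since $1898/2516<3796/4000$. The first task of size 1850 goes to the fastest processor, since $3748/4000<1850/1898$.

Each of the next 24 tasks goes to the fastest empty processor and finishes before time 1, whereas it would finish after time 1 on any non-empty processor. The sixth task of size 1258 goes to the fastest processor. It finishes there at $5006/4000<3156/2516$, and it would finish after time $1.5$ on any processor of speed below 2000. Three tasks of size 1000 then go to the processors of speed 2516.

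The possible finishing times of the last task are
\[
\tfrac{6006}{4000},\quad\tfrac{3898}{2516},\quad\tfrac{2850}{1898},\quad\tfrac{2777}{1850},\quad\tfrac{2668}{1777},\quad\tfrac{2504}{1668},\quad\tfrac{2258}{1504}.
\]
The smallest is $2777/1850>1.501$. For $m>28$, add processors of speed 1, which LPT never uses.\qed
\end{proof}

\section{Conclusion}
We have shown that the lower bound of Gonzalez, Ibarra, and Sahni is the exact ratio of LPT for $2\le m\le25$, and that it is not the exact ratio for any $m\ge28$. In particular, LPT stays below $3/2$ on up to 25 uniform processors and can exceed $3/2$ on 28.

We have not decided the cases $m=26$ and $m=27$. Our estimates have almost no room left in the last case of Lemma \ref{crit}, which describes the four fast processors of the instance above. Our weights allow a chain of slow processors to have fractional length, so a weight that respects the integrality of these lengths is a natural next step. The exact value of $R_m$ for $m\ge28$ is also open.

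\begin{thebibliography}{9}
\bibitem{CGJ}
Coffman, E.G., Jr., Garey, M.R., Johnson, D.S.: An application of bin-packing to multiprocessor scheduling. SIAM J. Comput. \textbf{7}(1), 1--17 (1978)
\bibitem{Dobson}
Dobson, G.: Scheduling independent tasks on uniform processors. SIAM J. Comput. \textbf{13}(4), 705--716 (1984)
\bibitem{Friesen}
Friesen, D.K.: Tighter bounds for LPT scheduling on uniform processors. SIAM J. Comput. \textbf{16}(3), 554--560 (1987)
\bibitem{GIS}
Gonzalez, T., Ibarra, O.H., Sahni, S.: Bounds for LPT schedules on uniform processors. SIAM J. Comput. \textbf{6}(1), 155--166 (1977)
\bibitem{Graham}
Graham, R.L.: Bounds on multiprocessing timing anomalies. SIAM J. Appl. Math. \textbf{17}(2), 416--429 (1969)
\bibitem{HS}
Hochbaum, D.S., Shmoys, D.B.: A polynomial approximation scheme for scheduling on uniform processors: using the dual approximation approach. SIAM J. Comput. \textbf{17}(3), 539--551 (1988)
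\bibitem{Kovacs}
Kov\'acs, A.: New approximation bounds for LPT scheduling. Algorithmica \textbf{57}(2), 413--433 (2010)
\bibitem{MSS}
Mitsunobu, T., Suda, R., Suppakitpaisarn, V.: Worst-case analysis of LPT scheduling on small number of non-identical processors. arXiv:2203.02724 (2022)
\bibitem{SSD}
Savant Aira, L., Scatamacchia, R., Della Croce, F.: Tight low-complexity approximation for the $Q_m||C_{\max}$ problem via mathematical programming modeling. INFORMS J. Comput., doi:10.1287/ijoc.2025.1129
\end{thebibliography}
\end{document}
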